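# Size-Independent Error Bounds for Semidefinite Matrices with Prescribed Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Frobenius distance from a symmetric matrix with zeros prescribed by a graph to the positive semidefinite matrices with the same prescribed zeros. We ask when a small relative residual forces a small relative distance, uniformly in the order of the matrix. For a class of graphs that is closed under subgraphs and has bounded degeneracy, this happens if and only if the class is fragmentable. For any class closed under subgraphs, a uniform Hölder bound holds if and only if the size of its trees is polynomially bounded in their radius and maximum degree. For planar graphs, and for every proper minor-closed class containing all trees, the best bound at residual $\epsilon$ is of order $1/\ln^2(1/\epsilon)$. For a single graph of maximum degree $\Delta$, one semidefinite program gives the best bound within a factor $\sqrt{2(\Delta+1)}$. As applications, we obtain the exact exponent $4/(s+4)$ for finite-range covariance matrices in $\mathbb R^s$, and exact worst-case rates for alternating projections on finite-range and planar patterns.

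**Key words:** Alternating projections, Error bounds, Graph minors, Patterned covariance matrices, Sparse semidefinite programming

## 1. Introduction

Given a graph $G$ on $m$ vertices, let $\mathcal M_G$ be the space of real symmetric $m\times m$ matrices $X$ such that $X_{ij}=0$ whenever $i\ne j$ are nonadjacent. We study the system

$$\text{(S)}\qquad X\in\mathcal M_G,\qquad X\succeq0,$$

whose solution set is denoted by $S_G$. This cone is a basic constraint set of sparse semidefinite programming [2, 3]. In statistics it is the set of covariance matrices with prescribed zeros [4]. Iterative methods, and estimators such as banding [5], produce matrices that have the required zeros but are slightly indefinite. One then needs to know how far they are from $S_G$.

Write $X=X_+-X_-$, where $X_\pm\succeq0$ and $X_+X_-=0$. The residual $\rho(X)=\|X_-\|$ is the Frobenius distance from $X$ to the positive semidefinite cone. Since $I\in\mathcal M_G$, the error bound of Deng and Hu [1, Corollary 2.1] applies. In an orthonormal basis of $\mathcal M_G$ it gives

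$$d(X,S_G)\le\sqrt m\,\max\{-\lambda_{\min}[X],0\}\le\sqrt m\,\rho(X)\qquad\text{for all }X\in\mathcal M_G.\tag{1}$$

At a fixed relative tolerance, (1) says nothing once $m$ is large. To see what remains true for large problems, define

$$\omega_G(\epsilon)=\max\{d(X,S_G)\mid X\in\mathcal M_G,\ \|X\|\le1,\ \rho(X)\le\epsilon\},\qquad 0<\epsilon\le1.$$

Thus a relative residual $\epsilon$ guarantees a relative error of at most $\omega_G(\epsilon)$. For a class $\mathcal G$ of graphs, put $\omega_{\mathcal G}=\sup_{G\in\mathcal G}\omega_G$. We say that $\mathcal G$ has a *size-independent error bound* if $\omega_{\mathcal G}(\epsilon)\to0$ as $\epsilon\to0$. The bound is *Hölder* if $\omega_{\mathcal G}(\epsilon)\le C\epsilon^\gamma$ for some $C,\gamma>0$, and *Lipschitz* if one can take $\gamma=1$.

Our main result describes each of these properties in combinatorial terms. For a class closed under subgraphs, the conditions are as follows.

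| Size-independent bound | Necessary and sufficient condition |
|---|---|
| Lipschitz (Theorem 2.2) | The connected members have bounded size. |
| Hölder (Theorem 2.4) | The trees in the class have size polynomially bounded in their radius and maximum degree. |
| Any, assuming bounded degeneracy (Theorem 2.3) | Deleting an arbitrarily small fixed fraction of the vertices can leave components of bounded size. |

For minor-closed classes we also determine what replaces a Hölder bound (Theorem 2.5). In particular, $\omega_{\mathcal G}(\epsilon)$ has order $1/\ln^2(1/\epsilon)$ both for forests and for planar graphs, while square grids have exponent $2/3$. So chordality, which underlies much of the theory of $S_G$, does not govern these bounds. Theorem 2.1 shows how to compute $\omega_G(\epsilon)$ within a factor depending only on the maximum degree.

Error bounds for a fixed semidefinite system are known under Slater-type conditions [1, 6] and without them [7, 8]. Their constants depend on the system. Distances to positive semidefinite banded Toeplitz matrices are estimated in [9]. The closest results in spirit come from coarse geometry. For spaces of bounded geometry, Sako [10] proved that localization of operator norms is equivalent to property A, which can be expressed by positive definite kernels. Elek [11] derived property A from a combinatorial amenability condition for graphs of bounded degree. To our knowledge, the existence and order of size-independent bounds for (S) have not been characterized before.

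Several of our tools are borrowed. Multiplication by a positive definite kernel is known as tapering in statistics [12], and its quadratic accuracy is that of the IMS localization formula [13]. Lemma 2.3 adapts an argument of Arora, Barak and Steurer [14]. The passage from unweighted to weighted decompositions in Theorem 2.3 follows an idea found in [11, 15]. Theorem 2.5 uses the random partitions of Klein, Plotkin and Rao [16, 17].

The notation is as follows. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ its inner product, and $\circ$ the entrywise product. The orthogonal projection onto $\mathcal M_G$ is $\Pi_G$. Sums over edges count each edge once, and $X_e=X_{ij}$ for $e=ij$. The Laplacian $L_G$ is given by $x^TL_Gx=\sum_{ij\in G}(x_i-x_j)^2$. A graph is *$p$-degenerate* if each nonempty subgraph has a vertex of degree at most $p$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

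## 2. Error bounds

We begin with two estimates valid for every graph. The first is the source of all our lower bounds.

LEMMA 2.1. *For $X\in\mathcal M_G$,*

$$d(X,S_G)=\sup\{-\langle X,Y\rangle\mid Y\succeq0,\ \|\Pi_GY\|\le1\}.$$

*Proof.* The cone $\{\Pi_GY\mid Y\succeq0\}$ is closed, because $\Pi_G$ preserves the trace. Its dual cone in $\mathcal M_G$ is $S_G$, so it is the dual cone of $S_G$. The distance to a closed convex cone is the support function of the intersection of its polar cone with the unit ball. $\square$

Taking $Y$ proportional to the matrix of ones, we find that if $G$ has $m$ vertices and $m'$ edges, then

$$d(L_G-\lambda I,S_G)\ge\frac{\lambda m}{\sqrt{m+2m'}}\qquad\text{for all }\lambda>0.\tag{2}$$

The second estimate comes from an explicit correction. Call $\Phi$ a *taper* if $\Phi\succeq0$, its entries are nonnegative, and its diagonal entries equal $1$. Put $\mu(\Phi)=\max_i(\sum_j\Phi_{ij}^2)^{1/2}$.

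PROPOSITION 2.1. *For every taper $\Phi$ and every $X\in\mathcal M_G$,*

$$d(X,S_G)\le\|X-\Phi\circ X\|+\mu(\Phi)\rho(X).$$

*Proof.* Let $\Lambda$ be diagonal with $\Lambda_{ii}=\sum_j\Phi_{ij}|(X_-)_{ij}|$. In the identity

$$\Phi\circ X+\Lambda=\Phi\circ X_++(\Lambda-\Phi\circ X_-),$$

the first term on the right is positive semidefinite by Schur's product theorem, and the second by diagonal dominance. Hence $\Phi\circ X+\Lambda\in S_G$. The Cauchy–Schwarz inequality gives $\|\Lambda\|\le\mu(\Phi)\rho(X)$. $\square$

Nonzero vectors $u_i$ with nonnegative entries define a taper, which satisfies

$$\Phi_{ij}=\frac{\langle u_i,u_j\rangle}{\|u_i\|\|u_j\|},\qquad 1-\Phi_{ij}\le\frac{\|u_i-u_j\|^2}{2\|u_i\|\|u_j\|}.\tag{3}$$

A partition of the vertices into sets of size at most $K$ also defines a taper: put $\Phi_{ij}=1$ if $i$ and $j$ lie in the same set, and $\Phi_{ij}=0$ otherwise. It has $\mu(\Phi)\le\sqrt K$.

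When degrees are bounded, a single entrywise multiplier determines the best error bound up to a constant. Let $E$ be the identity plus the adjacency matrix of $G$, and define

$$Q(\Phi)_{ij}=E_{ij}(1-\Phi_{ij})^2+\epsilon^2\Phi_{ij}^2,\qquad \theta_G(\epsilon)^2=\inf_{\Phi\succeq0}\lambda_{\max}[Q(\Phi)].$$

The largest eigenvalue is entrywise monotone on nonnegative matrices. Therefore $\theta_G(\epsilon)^2$ is the value of a semidefinite program: minimize $t$ subject to $\Phi\succeq0$, $tI\succeq R$ and $R_{ij}\ge Q(\Phi)_{ij}$.

THEOREM 2.1. *If $G$ has maximum degree $\Delta$, then for $0<\epsilon\le1$,*

$$\frac{\theta_G(\epsilon)}{\sqrt{\Delta+1}}\le\omega_G(\epsilon)\le\sqrt2\,\theta_G(\epsilon).$$

*Proof.* Let $X\in\mathcal M_G$ satisfy $\|X\|\le1$ and $\rho(X)\le\epsilon$. Let $Y,\Phi\succeq0$ with $\|\Pi_GY\|\le1$. Since $\Phi\circ Y\succeq0$, $Y_{ij}^2\le Y_{ii}Y_{jj}$ and $\sum_iY_{ii}^2\le1$,

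$$\begin{aligned}-\langle X,Y\rangle&\le\|\Pi_G(Y-\Phi\circ Y)\|+\epsilon\|\Phi\circ Y\|\\&\le\Big(2\sum_{i,j}Q(\Phi)_{ij}Y_{ii}Y_{jj}\Big)^{1/2}\le\big(2\lambda_{\max}[Q(\Phi)]\big)^{1/2}.\end{aligned}$$

Lemma 2.1 gives the upper bound.

For the lower bound, take a probability vector $\pi$, and put $y_i=\pi_i^{1/4}$ and $Y=yy^T$. Then $\|\Pi_GY\|^2\le\lambda_{\max}[E]\le\Delta+1$. Let $Z$ minimize $\|\Pi_G(Z-Y)\|^2+\epsilon^2\|Z\|^2$ over $Z\succeq0$, let $v^2>0$ be the minimum, and put $X=\Pi_G(Z-Y)$.

By optimality, $X+\epsilon^2Z$ is positive semidefinite and orthogonal to $Z$. Hence $X_-=\epsilon^2Z$, so that $\|X\|\le v$ and $\rho(X)\le\epsilon v$. Moreover,

$$-\langle X,Y\rangle=\langle X,Z-Y\rangle-\langle X,Z\rangle=\|X\|^2+\epsilon^2\|Z\|^2=v^2.$$

Lemma 2.1, applied to $X/v$, yields $v\le\sqrt{\Delta+1}\,\omega_G(\epsilon)$.

Set $\Phi_{ij}=Z_{ij}/(y_iy_j)$ if $y_iy_j>0$, and $\Phi_{ij}=0$ otherwise. Then $\Phi\succeq0$ and

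$$h(\pi,\Phi):=\sum_{i,j}\sqrt{\pi_i\pi_j}\,Q(\Phi)_{ij}\le v^2\le(\Delta+1)\,\omega_G(\epsilon)^2.$$

The continuous function $h$ is concave in $\pi$ and convex in $\Phi$, and $\pi$ ranges over a compact convex set. By the minimax theorem [19], $\inf_\Phi\max_\pi h=\max_\pi\inf_\Phi h$. Finally, $\max_\pi h(\pi,\Phi)=\lambda_{\max}[Q(\Phi)]$ by the Perron–Frobenius theorem. $\square$

We now turn to classes of graphs. The following assumption says that further zeros may always be prescribed, and that variables may be dropped.

ASSUMPTION 1. Every subgraph of a member of $\mathcal G$ belongs to $\mathcal G$.

THEOREM 2.2. *Under Assumption 1, $\mathcal G$ has a size-independent Lipschitz bound if and only if its connected members have bounded size.*

*Proof.* If all components have at most $K$ vertices, Proposition 2.1 with the partition into components gives $d(X,S_G)\le\sqrt K\rho(X)$.

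Conversely, a connected member with $m\ge2$ vertices has a spanning tree $T\in\mathcal G$. Let $\lambda>0$ be the second smallest eigenvalue of $L_T$, and put $X=L_T-\lambda I$. Then $\rho(X)=\lambda$, while $d(X,S_T)\ge\lambda\sqrt{m/3}$ by (2). $\square$

The same use of (2) shows that the factor $\sqrt m$ in (1) has the right order for every connected graph with $O(m)$ edges.

To go further we must handle vertices of large degree. The next lemma shows that a nearly semidefinite matrix on a degenerate graph is concentrated on a subgraph of bounded degree.

LEMMA 2.2. *Let $G$ be $p$-degenerate, $p\ge1$, and put $a=p(p+2)$. Let $X\in\mathcal M_G$ satisfy $\|X\|\le1$ and $\rho(X)\le\epsilon$. Then the edges can be labelled by positive integers $\nu(e)$ so that each label occurs at most $a$ times at each vertex, and*

$$\sum_{\nu(e)>t}X_e^2\le a\,(t^{-1/2}+2\epsilon)\qquad\text{for all real }t>0.\tag{4}$$

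*Proof.* Repeated removal of a vertex of minimum degree gives an orientation with outdegrees at most $p$, and a proper colouring with $p+1$ colours. Number the outgoing edges at each vertex. The *type* of an edge is the pair consisting of its number and the colour of its tail. There are at most $p(p+1)$ types.

Fix a type, and let $U_i$ be the set of tails of the edges of this type with head $i$. The sets $U_i$ are pairwise disjoint, and each is an independent set. List $U_i$ in decreasing order of $|X_{jj}|$, and label the edge from $j$ to $i$ by the position of $j$. A given label occurs on at most $p(p+1)$ incoming and $p$ outgoing edges at each vertex.

Still for a fixed type, let $b_i\in\mathbb R^m$ have the entry $X_{ij}$ at each $j\in U_i$ whose position exceeds $t$, and zeros elsewhere. Consider only those $i$ with $b_i\ne0$. The vectors $u_i=b_i/\|b_i\|$ are orthonormal. Since $U_i$ is independent, the ordering gives

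$$u_i^TXu_i\le h_i:=\Big(t^{-1}\sum_{j\in U_i}X_{jj}^2\Big)^{1/2},\qquad\sum_ih_i^2\le t^{-1}.$$

Put $A=X_++X_-=X+2X_-$. The Cauchy–Schwarz inequality in an eigenbasis of $X$ gives $(x^TXu)^2\le(x^TAx)(u^TAu)$. As $\|b_i\|=(Xu_i)_i$, we obtain

$$\sum_i\|b_i\|^2\le\sum_iA_{ii}\,(h_i+2u_i^TX_-u_i)\le t^{-1/2}+2\epsilon.$$

The last step uses $\sum_iA_{ii}^2\le\|X\|^2\le1$ and $\sum_i(u_i^TX_-u_i)^2\le\epsilon^2$. Summing over the types proves (4). $\square$

In the setting of the lemma, let $H_t$ be the spanning subgraph formed by the edges with $\nu(e)\le t$. Its maximum degree is at most $at$. Proposition 2.1 and (4) show that, for every taper,

$$d(X,S_G)\le\Big(2\sum_{e\in H_t}(1-\Phi_e)^2X_e^2+2at^{-1/2}+4a\epsilon\Big)^{1/2}+\mu(\Phi)\,\epsilon.\tag{5}$$

For the converse direction we need to convert many small eigenvalues into a small set with small boundary, as in [14].

LEMMA 2.3. *Let $H$ have $k\ge1$ vertices and maximum degree at most $\Delta$. Suppose that at least $\sigma k$ eigenvalues of $L_H$ are at most $\lambda$, where $0<\sigma<1$ and $\lambda>0$. Then there is a nonempty vertex set $U$ with $|U|\le4/\sigma^2$ such that at most $\sqrt{8\Delta\lambda}\,|U|$ edges leave $U$.*

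*Proof.* Put $L=L_H$ and $t_0=\ln(1/\sigma)/(2\lambda)$. Since $\operatorname{tr}\exp(-2t_0L)\ge\sigma^2k$, some vertex $v$ has $F(t_0)\ge\sigma^2$, where $F(t)=[\exp(-2tL)]_{vv}$. Let $u$ be column $v$ of $\exp(-t_0L)$. It is a probability vector with $\|u\|^2=F(t_0)$. As $\ln F$ is convex and $F(0)=1$,

$$\frac{2u^TLu}{\|u\|^2}=-(\ln F)'(t_0)\le-\frac{\ln F(t_0)}{t_0}\le4\lambda.$$

Let $c=\|u\|^2/4$ and $g_i=\max\{u_i-c,0\}$. The support of $g$ has at most $1/c\le4/\sigma^2$ elements. From $g_i^2\ge u_i^2-2cu_i$ we get $\|g\|^2\ge\|u\|^2/2$. Thus $g^TLg\le u^TLu\le4\lambda\|g\|^2$, and

$$\sum_{ij\in H}|g_i^2-g_j^2|\le(g^TLg)^{1/2}\Big(\sum_{ij\in H}(g_i+g_j)^2\Big)^{1/2}\le\sqrt{8\Delta\lambda}\,\|g\|^2.$$

The left side is the integral, over $z>0$, of the number of edges leaving $\{i\mid g_i^2>z\}$. The integral of the size of this set is $\|g\|^2$. Hence one of these sets has the required properties. $\square$

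A class is *fragmentable* [18] if for every $\eta>0$ there is a $K$ with the following property: from each member with $m$ vertices, one can delete at most $\eta m$ vertices so that every remaining component has at most $K$ vertices. Under Assumption 1, balanced separators of size $O(m^\beta)$ with $\beta<1$ are sufficient, by the recursive splitting of [20].

ASSUMPTION 2. There is an integer $p\ge1$ such that every member of $\mathcal G$ is $p$-degenerate.

THEOREM 2.3. *Under Assumptions 1 and 2, $\mathcal G$ has a size-independent error bound if and only if it is fragmentable.*

*Proof.* Suppose that $\mathcal G$ is fragmentable. Fix $0<\eta<1$, and put

$$t=\eta^{-2},\qquad\Delta=at,\qquad B=\Delta/\eta,\qquad q=\lceil1/\eta\rceil.$$

Let $K$ be the component size that corresponds to the fraction $\eta'=\eta/(\Delta B^q)$.

Take $G\in\mathcal G$ and $X$ as in Lemma 2.2. Give each edge of $H_t$ the weight $X_e^2$, and discard edges of weight zero. The total weight is at most $1/2$. For a nonisolated vertex $i$, let $w_i$ be the largest weight of an edge at $i$, so that $\sum_iw_i\le1$. Call $\lfloor\log_Bw_i\rfloor$ the *level* of $i$. We remove edges in three steps.

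1. Remove the edges whose ends differ in level by at least two. If $i$ is the higher end, such an edge weighs at most $w_i/B$. The weight removed is at most $\Delta/B=\eta$.

2. Divide the integers into runs of $q$ consecutive levels, and remove the edges between different runs. Each remaining edge is removed by at most one of the $q$ possible divisions. Choose a division that removes weight at most $1/q\le\eta$.

3. Let $U$ be the set of vertices in one run. Choose at most $\eta'|U|$ of them whose deletion leaves components of size at most $K$, and remove the edges at these vertices. Their weight is at most $\Delta\eta'|U|\max_{i\in U}w_i\le\eta\sum_{i\in U}w_i$. Over all runs this is at most $\eta$.

The resulting components have at most $K$ vertices, and the edges of $H_t$ between different components weigh at most $3\eta$. Using this partition in (5), we get

$$\omega_{\mathcal G}(\epsilon)\le(6\eta+2a\eta+4a\epsilon)^{1/2}+\sqrt K\,\epsilon.$$

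Here $K$ does not depend on $\epsilon$. Let $\epsilon\to0$ and then $\eta\to0$.

Conversely, suppose that $\omega_{\mathcal G}(\epsilon)\to0$. Fix $0<\eta<1$, and put $\Delta=4p/\eta$ and $\lambda=\eta^2/(32\Delta)$. Choose $0<\sigma<1$ such that

$$\omega_{\mathcal G}(\sqrt\sigma)<\frac{\lambda}{2\Delta\sqrt{\Delta+1}}.\tag{6}$$

Let $H\in\mathcal G$ have $k\ge1$ vertices and maximum degree at most $\Delta$, and put $X=(L_H-\lambda I)/(2\Delta\sqrt k)$. The eigenvalues of $L_H$ lie in $[0,2\Delta]$, so $\|X\|\le1$. By (2), $d(X,S_H)$ is at least the right side of (6). Hence $\rho(X)>\sqrt\sigma$.

Every negative eigenvalue of $X$ has absolute value at most $k^{-1/2}$, so there are more than $\sigma k$ of them. By Lemma 2.3, $H$ has a nonempty set $U$ of at most $4/\sigma^2$ vertices with at most $\eta|U|/2$ edges leaving it.

Now let $G\in\mathcal G$ have $m$ vertices, and hence at most $pm$ edges. Delete the vertices of degree greater than $\Delta$, of which there are at most $\eta m/2$. In the remaining graph find a set $U$ as above, set it aside, and repeat. This gives a partition into sets of size at most $4/\sigma^2$, with at most $\eta m/2$ edges between different sets. Deleting one end of each of these edges proves fragmentability. $\square$

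Trees are easy to fragment. Nevertheless, they contain the only obstruction to Hölder bounds. It is exhibited by matrices whose entries grow towards the root.

LEMMA 2.4. *Let $G$ have maximum degree at most $\Delta$ and contain a tree with $k\ge2$ vertices and radius at most $r$. Then*

$$\omega_G(k^{-1/2})\ge\frac1{7r^2\sqrt\Delta}.$$

*Proof.* Root the tree at a centre $o$. Let $j'$ be the parent of $j$, and let $F_j$ be the number of descendants of $j$, including $j$. Then $\sum_jF_j\le k(r+1)\le2kr$. Put $y_j=F_j^{1/4}$ on the tree and $y_j=0$ elsewhere. Define $X\in\mathcal M_G$ by

$$x^TXx=\sum_{j\ne o}F_j(f_j-f_{j'})^2-\frac1r\sum_jf_j^2,\qquad f_j=x_j/y_j,$$

where the sums run over the vertices of the tree.

If $f_o=0$, then $f_i^2$ is at most $r$ times the sum of $(f_j-f_{j'})^2$ along the path from $i$ to $o$. Summing over $i$ shows that $x^TXx\ge0$ whenever $x_o=0$. Thus $X$ has at most one negative eigenvalue. Also $X\succeq-I/r$, because $y_j\ge1$ on the tree. Therefore $\rho(X)\le1/r$.

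The numbers $F_j$ of the children of $i$ add up to $F_i-1$, so $|X_{ii}|\le2\sqrt{F_i}$. Since $y_{j'}\ge y_j$, we have $|X_{jj'}|\le\sqrt{F_j}$. Hence $\|X\|^2\le6\sum_jF_j\le12kr$. Finally,

$$y^TXy=-k/r,\qquad\|\Pi_G(yy^T)\|^2\le(\Delta+1)\sum_jF_j\le4\Delta kr.$$

The matrix $X/\sqrt{12kr}$ has norm at most $1$ and residual at most $k^{-1/2}$. By Lemma 2.1, its distance from $S_G$ is at least $1/(r^2\sqrt{48\Delta})$. $\square$

THEOREM 2.4. *Under Assumption 1, $\mathcal G$ has a size-independent Hölder bound if and only if there are $C,D\ge1$ such that, for all $\Delta,r\ge1$,*

$$\text{every tree in }\mathcal G\text{ with maximum degree}\le\Delta\text{ and radius}\le r\text{ has at most }C(\Delta r)^D\text{ vertices.}\tag{7}$$

*Proof.* If $\omega_{\mathcal G}(\epsilon)\le C_0\epsilon^\gamma$, apply Lemma 2.4 with $G$ equal to the tree. This gives $k\le(7C_0r^2\sqrt\Delta)^{2/\gamma}$, and (7) follows.

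Suppose that (7) holds. Then $\mathcal G$ omits some complete binary tree. A graph of minimum degree at least $k$ contains every tree with $k$ vertices, by greedy embedding. Hence Assumption 2 holds.

Take $G\in\mathcal G$ and $X$ as in Lemma 2.2. Let $r\ge1$ and $t=r^8$, and let $\operatorname{dist}$ be the graph distance in $H_t$. Use the taper (3) with

$$u_i(z)=\exp(-\operatorname{dist}(i,z)/r),$$

which is zero if $i$ and $z$ lie in different components. If $ij\in H_t$, then

$$(u_i(z)-u_j(z))^2\le4\sinh^2\!\big(1/(2r)\big)\,u_i(z)u_j(z).$$

By (3), $1-\Phi_{ij}\le2\sinh^2(1/(2r))\le r^{-2}$.

A ball of radius $n$ in $H_t$ is spanned by a tree of radius at most $n$. Hence

$$\sum_zu_i(z)\le1+\sum_{n\ge1}C(atn)^D\exp(-n/r)\le C_1r^{9D+1},$$

where $C_1$ depends only on $\mathcal G$. Since $\|u_i\|\ge1$ and $u_j(z)=u_z(j)$,

$$\sum_j\Phi_{ij}^2\le\sum_j\Phi_{ij}\le\sum_zu_i(z)\sum_ju_z(j)\le(C_1r^{9D+1})^2.$$

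Now (5) gives $\omega_{\mathcal G}(\epsilon)\le C_2(r^{-2}+\sqrt\epsilon+r^{9D+1}\epsilon)$. The choice $r=\epsilon^{-1/(9D+3)}$ yields a Hölder bound with exponent $2/(9D+3)$. $\square$

When the degrees are bounded, Assumption 1 can be dropped.

COROLLARY 2.1. *A class of graphs with uniformly bounded degrees has a size-independent Hölder bound if and only if the number of vertices in a ball of radius $r$ is bounded by one polynomial in $r$ throughout the class.*

*Proof.* For necessity, apply Lemma 2.4 to a tree of radius at most $r$ spanning the ball. For sufficiency, apply Theorem 2.4 to the class of all subgraphs of members. $\square$

For minor-closed classes there is a gap: if the bound is not Hölder, it either has one specific logarithmic order or does not exist.

THEOREM 2.5. *Let $\mathcal G$ be closed under taking minors.*

(a) *If $\mathcal G$ omits some tree, it has a size-independent Hölder bound.*

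(b) *If $\mathcal G$ contains all trees but not all graphs, then $\omega_{\mathcal G}(\epsilon)\asymp1/\ln^2(1/\epsilon)$ for $0<\epsilon\le1/3$, with constants depending only on $\mathcal G$.*

(c) *The class of all graphs has no size-independent error bound.*

*Proof.* (a) Every tree is a minor of some complete binary tree. So $\mathcal G$ omits the complete binary tree of some height $h$, together with all its subdivisions.

Say that a rooted tree has *property $n$* if it contains a subdivision of the complete binary tree of height $n$, directed away from the root. Let $N_n$ be the largest size of a rooted tree without property $n$ that has depth at most $r$ and maximum degree at most $\Delta$. We take $N_0=0$.

In a tree without property $n$, no vertex has two children whose subtrees have property $n-1$. The vertices whose subtrees have property $n-1$ therefore form a path from the root, possibly empty. Hence $N_n\le(r+1)(1+\Delta N_{n-1})$, and so $N_h\le(4\Delta r)^h$. Theorem 2.4 applies.

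(b) The lower bound follows from Lemma 2.4 for the complete binary tree of height $\lceil2\log_2(1/\epsilon)\rceil$.

For the upper bound we use two known facts about graphs that exclude a fixed complete minor. First, they satisfy Assumption 2 [21]. Second, there is a constant $\alpha$, depending only on the excluded minor, with the following property [16, 17]. For any positive edge lengths and any $r>0$, there is a random partition $\mathcal P$ of the vertices into sets of diameter at most $r$ in the path metric, such that each ball of radius $r/\alpha$ lies in one set with probability at least $1/2$.

Take $G\in\mathcal G$ and $X$ as in Lemma 2.2. Put $r=\ln(1/\epsilon)$, and give the edges the lengths

$$\ell(e)=\ln\big(4a\,\nu(e)^2\big).$$

The sum of $\exp(-\ell(e))$ over the edges at a vertex is at most $\pi^2/24<1/2$. So the sum of $\exp(-\text{length})$ over all walks starting at a given vertex is at most $2$. Consequently a ball of radius $r$ has at most $2/\epsilon$ vertices.

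Define vectors indexed by the pairs $(\mathcal P,U)$, $U\in\mathcal P$, by

$$u_i(\mathcal P,U)=\sqrt{\Pr(\mathcal P)}\,\min\{1,\ \alpha\operatorname{dist}(i,U^c)/r\},$$

where $\operatorname{dist}$ is the path metric and $\operatorname{dist}(i,\emptyset)=\infty$. Then $\|u_i\|^2\ge1/2$. For an edge $e=ij$ and a fixed $\mathcal P$, at most two sets $U$ contribute to $u_i-u_j$. Thus $\|u_i-u_j\|^2\le2\alpha^2\ell(e)^2/r^2$. Moreover, $\langle u_i,u_j\rangle=0$ whenever $\operatorname{dist}(i,j)>r$. The taper (3) therefore satisfies

$$1-\Phi_e\le2\alpha^2\ell(e)^2/r^2,\qquad\mu(\Phi)\le\sqrt{2/\epsilon}.$$

Put $t=\epsilon^{-2}$. For $n\ge0$, consider the edges of $H_t$ with $2^{n-1}<\nu(e)\le2^n$. If there are any, then $\epsilon\le2^{-(n-1)/2}$, and (4) bounds the sum of their $X_e^2$ by $3a\,2^{-(n-1)/2}$. Their lengths are at most $\ln(4a)+2n$. Summing over $n$, we see that $\sum_{e\in H_t}\ell(e)^4X_e^2$ is bounded in terms of $a$ alone. Now (5) gives

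$$d(X,S_G)\le C_1(r^{-2}+\sqrt\epsilon)\le C_2r^{-2}.$$

(c) There are arbitrarily large connected cubic graphs whose second smallest Laplacian eigenvalue $\lambda$ is bounded away from zero [22]. For $X=(L_G-\lambda I)/(6\sqrt m)$ we have $\|X\|\le1$ and $\rho(X)\le m^{-1/2}$, whereas $d(X,S_G)\ge\lambda/12$ by (2). $\square$

## 3. Applications

### 3.1. FINITE-RANGE COVARIANCE MATRICES

Suppose that observations are taken at sites $z_1,\dots,z_m\in\mathbb R^s$, and that observations more than one unit apart are uncorrelated. The covariance matrix then lies in $S_G$, where $i$ and $j$ are adjacent if and only if $\|z_i-z_j\|\le1$. Let $\mathcal G_s$ be the class of all such graphs. The sites $z_i=i/b$ on a line give the matrices of half-bandwidth $b$.

Sites may be arbitrarily dense, so $\mathcal G_s$ does not satisfy Assumption 2. A block version of Proposition 2.1 still gives the exact exponent.

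THEOREM 3.1. *There is a constant $C_s$, depending only on $s$, such that*

$$d(X,S_G)\le C_s\,\rho(X)^{4/(s+4)}\,\|X\|^{s/(s+4)}\qquad\text{for all }G\in\mathcal G_s,\ X\in\mathcal M_G.$$

*Moreover, $\omega_{\mathcal G_s}(\epsilon)\asymp\epsilon^{4/(s+4)}$ for $0<\epsilon\le1$.*

*Proof.* All constants below depend only on $s$. Assume $\rho(X)>0$. Fix a smooth $\psi\ge0$ supported in the ball of radius $1/2$ about the origin, with $\int\psi^2=1$. For $r\ge1$, define the taper

$$\Phi_{ij}=\int\psi(w-z_i/r)\,\psi(w-z_j/r)\,dw.$$

Then $\Phi_{ij}=0$ if $\|z_i-z_j\|>r$. Also, $1-\Phi_{ij}$ is half the squared $L^2$ distance between the two translates of $\psi$, so it is at most $C_1r^{-2}$ on the edges of $G$.

Partition $\mathbb R^s$ into congruent half-open cubes of diameter $1$. Let $R_{UV}$ be the blocks of $R=\Phi\circ X_-$, indexed by pairs of occupied cubes. Each block row has at most $C_2r^s$ nonzero blocks. Let $\Lambda$ be block diagonal with

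$$\Lambda_{UU}=\sum_V(R_{UV}R_{UV}^T)^{1/2}.$$

Sites in one cube are mutually adjacent, so $\Lambda\in\mathcal M_G$. For any rectangular matrix $A$, the singular value decomposition shows that

$$\begin{pmatrix}(AA^T)^{1/2}&-A\\-A^T&(A^TA)^{1/2}\end{pmatrix}\succeq0.$$

Since $R_{UU}\succeq0$, the matrix $\Lambda-R$ is a sum of matrices of this form, one for each pair of distinct cubes. Hence $\Phi\circ X+\Lambda=\Phi\circ X_++(\Lambda-R)\in S_G$. By the Cauchy–Schwarz inequality, $\|\Lambda\|^2\le C_2r^s\rho(X)^2$. Therefore

$$d(X,S_G)\le C_1r^{-2}\|X\|+\sqrt{C_2}\,r^{s/2}\rho(X).$$

The choice $r=(\|X\|/\rho(X))^{2/(s+4)}$ proves the upper bound.

For the lower bound, take the sites $\{1,\dots,l\}^s$ with $l=\lceil(3/\epsilon)^{2/(s+4)}\rceil$. The second smallest eigenvalue of $L_G$ is $\lambda=4\sin^2(\pi/(2l))$, which lies in $[4/l^2,\pi^2/l^2]$. The matrix $X=(L_G-\lambda I)/(4s\,l^{s/2})$ satisfies $\|X\|\le1$ and $\rho(X)\le3l^{-(s+4)/2}\le\epsilon$. By (2), $d(X,S_G)\ge l^{-2}/(s\sqrt{2s+1})$. $\square$

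In particular, every symmetric band matrix $X$ is within $C\rho(X)^{4/5}\|X\|^{1/5}$ of a positive semidefinite matrix with the same band. The constant depends neither on the order nor on the bandwidth, and the exponent is already sharp for tridiagonal matrices.

### 3.2. ALTERNATING PROJECTIONS

A simple way to solve (S) is to alternate between removing negative eigenvalues and restoring zeros:

$$X_{n+1}=\Pi_G\big((X_n)_+\big),\qquad X_0\in\mathcal M_G.$$

Let $\delta_n(\mathcal G)$ be the supremum of $d(X_n,S_G)$ over $G\in\mathcal G$ and $\|X_0\|\le1$. Deriving convergence rates from error bounds is standard [23]. Because our bounds are two-sided, they give exact worst-case rates.

THEOREM 3.2. *For every class $\mathcal G$, every $n\ge1$ and $0<\epsilon\le1$,*

$$\omega_{\mathcal G}(\epsilon)-\epsilon\sqrt n\le\delta_n(\mathcal G)\le\omega_{\mathcal G}(n^{-1/2}).\tag{8}$$

*As $n\to\infty$, the following statements hold.*

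(a) *Under Assumptions 1 and 2, $\delta_n(\mathcal G)\to0$ if and only if $\mathcal G$ is fragmentable.*

(b) *For the classes in Theorem 2.5(b), $\delta_n(\mathcal G)\asymp1/\ln^2n$.*

(c) *For finite-range patterns, $\delta_n(\mathcal G_s)\asymp n^{-2/s}$.*

*Proof.* Put $d_n=d(X_n,S_G)$ and $\rho_n=\rho(X_n)$. Both projections fix $S_G$, which contains $0$. The projection inequality gives $\|X_n\|\le1$ and $d_{n+1}^2\le d_n^2-\rho_n^2$. Since $X_{n+1}-X_n=\Pi_G((X_n)_-)$, we also have

$$\rho_{n+1}^2\le\|X_{n+1}-(X_n)_+\|^2=\rho_n^2-\|X_{n+1}-X_n\|^2.\tag{9}$$

Thus $\rho_n$ is nonincreasing and $n\rho_n^2\le d_0^2\le1$. This proves the upper bound in (8). Summing (9) and applying the Cauchy–Schwarz inequality gives $\|X_n-X_0\|\le\rho_0\sqrt n$, which proves the lower bound.

Parts (a) and (b) follow from (8) with $\epsilon=1/n$, by Theorems 2.3 and 2.5. The lower bound in (c) follows from Theorem 3.1 with $\epsilon=c\,n^{-(s+4)/(2s)}$ and $c>0$ small.

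For the upper bound in (c), put $\gamma=4/(s+4)$. From $n\rho_{2n}^2\le d_n^2$ we get $\delta_{2n}\le C_s(\delta_n/\sqrt n)^\gamma$. Hence $v_n=n^{2/s}\delta_n$ satisfies $v_{2n}\le2^{2/s}C_sv_n^\gamma$. As $\gamma<1$, the numbers $v_n$ are bounded along the powers of two. Since $\delta_n$ is nonincreasing, they are bounded for all $n$. $\square$

Three questions remain open. We do not know whether Assumption 2 can be removed from Theorem 2.3. Theorem 2.4 decides whether a Hölder bound exists, but it does not give the best exponent. Finally, patterns defined by equalities between entries, such as the statistical examples in [1], are not covered by our results.

## References

1. Deng, S. and Hu, H. (1999), Computable error bounds for semidefinite programming, *Journal of Global Optimization* 14: 105–115.
2. Agler, J., Helton, J.W., McCullough, S. and Rodman, L. (1988), Positive semidefinite matrices with a given sparsity pattern, *Linear Algebra and its Applications* 107: 101–149.
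3. Vandenberghe, L. and Andersen, M.S. (2015), Chordal graphs and semidefinite optimization, *Foundations and Trends in Optimization* 1: 241–433.
4. Chaudhuri, S., Drton, M. and Richardson, T.S. (2007), Estimation of a covariance matrix with zeros, *Biometrika* 94: 199–216.
5. Bickel, P.J. and Levina, E. (2008), Regularized estimation of large covariance matrices, *Annals of Statistics* 36: 199–227.
6. Zhang, S. (2000), Global error bounds for convex conic problems, *SIAM J. Optimization* 10: 836–851.
7. Sturm, J.F. (2000), Error bounds for linear matrix inequalities, *SIAM J. Optimization* 10: 1228–1248.
8. Nishijima, M., Li, G. and Lourenço, B.F. (2026), Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness, arXiv:2608.09013.
9. Noschese, S. and Reichel, L. (2022), On the banded Toeplitz structured distance to symmetric positive semidefiniteness, arXiv:2204.05812.
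10. Sako, H. (2014), Property A and the operator norm localization property for discrete metric spaces, *J. Reine Angew. Math.* 690: 207–216.
11. Elek, G. (2021), Uniform local amenability implies Property A, *Proc. Amer. Math. Soc.* 149: 2573–2577.
12. Furrer, R., Genton, M.G. and Nychka, D. (2006), Covariance tapering for interpolation of large spatial datasets, *J. Computational and Graphical Statistics* 15: 502–523.
13. Cycon, H.L., Froese, R.G., Kirsch, W. and Simon, B. (1987), *Schrödinger Operators*, Springer, Berlin.
14. Arora, S., Barak, B. and Steurer, D. (2015), Subexponential algorithms for unique games and related problems, *Journal of the ACM* 62(5).
15. Romero, M., Wrochna, M. and Živný, S. (2023), Pliability and approximating Max-CSPs, *Journal of the ACM* 70(6).
16. Klein, P., Plotkin, S.A. and Rao, S. (1993), Excluded minors, network decomposition, and multicommodity flow, in *Proceedings of the 25th ACM Symposium on Theory of Computing*, pp. 682–690.
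17. Abraham, I., Gavoille, C., Gupta, A., Neiman, O. and Talwar, K. (2019), Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs, *SIAM J. Computing* 48: 1120–1145.
18. Edwards, K. and Farr, G. (2001), Fragmentability of graphs, *J. Combinatorial Theory, Series B* 82: 30–37.
19. Sion, M. (1958), On general minimax theorems, *Pacific J. Mathematics* 8: 171–176.
20. Lipton, R.J. and Tarjan, R.E. (1980), Applications of a planar separator theorem, *SIAM J. Computing* 9: 615–627.
21. Mader, W. (1967), Homomorphieeigenschaften und mittlere Kantendichte von Graphen, *Mathematische Annalen* 174: 265–268.
22. Hoory, S., Linial, N. and Wigderson, A. (2006), Expander graphs and their applications, *Bull. Amer. Math. Soc.* 43: 439–561.
23. Borwein, J.M., Li, G. and Yao, L. (2014), Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, *SIAM J. Optimization* 24: 498–527.
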